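# A BERRY–ESSEEN THEOREM FOR STABLE STOPPING RULES AND SAMPLING PLANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of independent centered variables with finite third moments is considered, whose terms are selected by an arbitrary stopping rule or sequential sampling plan. The uniform distance between the normed sum and the normal law is shown to be at most $c_p\varepsilon^{p/(p+1)}$, $1\le p\le\infty$. Here $\varepsilon$ consists of two Lyapunov-type ratios and an $L_p$ measure of the extra sampling caused by altering one observation. The sample size need not be concentrated, and every exponent is sharp. For bounded summands of equal variance, the Berry–Esseen order is also obtained for any random index with bounded differences, whether or not it is a stopping rule. For the fixed-width procedure based on the recursive density estimator with bandwidths $j^{-\lambda}$, $1/3<\lambda<1$, a nonnegative second-order kernel and a smooth positive density, the distance is of the exact order of the width.

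*Key words and phrases.* Random central limit theorem, Berry–Esseen inequality, stopping rule, stability, Stein's method, Wolverton–Wagner estimator.

## 1. Introduction

The purpose of this paper is to determine conditions under which a sum whose length is chosen from the data is as close to normal as a sum of fixed length. Since Anscombe [1], the usual hypothesis has been that the random index $T_n$ is concentrated. Its quantitative form is

$$P(|T_n/[nT]-1|>\epsilon_n)=O(\epsilon_n^{1/2}).\tag{1.1}$$

For i.i.d. summands and $\epsilon_n\ge 1/n$, Landers and Rogge [15, 16] derived the order $\epsilon_n^{1/2}$ and showed that it is sharp under (1.1). When $T$ is random there is a further term, governed by the Hausdorff distance from $\sigma(T)$ to the $\sigma$-fields of the first observations. Fotopoulos [10] extended this theory to non-identically distributed summands. Continuing the work of Carroll [6], Isogai [13] and Basu and Sahoo [2], he applied it to the estimator of Wolverton and Wagner [19],

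$$f_k(t)=k^{-1}\sum_{j\le k}h_j^{-1}K((t-X_j)/h_j).\tag{1.2}$$

The order $n^{-1/3+\epsilon}$ given in [10] requires an index that hardly fluctuates. A rule that estimates the required sample size, however, fluctuates as much as its estimate does. For such a rule (1.1) yields at best the *square root* of the fixed-sample rate. The same loss appears in Csenki's bound [9] for the Chow–Robbins procedure. The full rate, and even expansions, are known for special rules built from i.i.d. random walks [3, 14, 18, 20]. We know of no general condition on a stopping rule that removes the loss.

We replace concentration by *stability*, and ask how far the stopping time moves when one observation is altered. In the simplest case, let the summands $U_j$ be i.i.d. with mean 0 and variance 1. If a stopping rule $N\ge m$ never moves by more than $M$, our theorem gives

$$\sup_w|P(S_N\le w\sqrt N)-\Phi(w)|\le c\,(E|U_1|^3+M)/\sqrt m,$$

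with $c$ absolute. Nothing else is assumed about $N$. The general result allows random displacements, non-identical distributions and adaptive choice of the next observation.

The word "stability" is borrowed from learning theory [5]. We use Stein's method [8] with one coordinate resampled, as in Chatterjee [7], and a smoothing argument that bounds the distance in terms of itself, as in Bolthausen [4]. A related martingale cancellation was used for Hawkes processes in [12]. The proof of Theorem 3 is a discrete form of the repeated integration by parts of Last, Molchanov and Schulte [17]. Their bounds involve differences up to the third order, whereas ours involve first differences only.

Throughout, $X_0,X_1,\dots,X_n$ are independent elements of standard Borel spaces. For $j\ge1$, $U_j=u_j(X_j)$ satisfies $EU_j=0$, $EU_j^2=\sigma_j^2$ and $E|U_j|^3=\beta_j^3<\infty$.

A *sampling plan* first reads $X_0$, which serves for randomization. It then reads one or more distinct observations in succession. The next label, or the decision to stop, is a measurable function of the record so far. With $A\subset\{1,\dots,n\}$ the set of labels read, put

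$$S_A=\sum_{j\in A}U_j,\qquad s_A^2=\sum_{j\in A}\sigma_j^2,\qquad \Delta(A)=\sup_w|P(S_A\le ws_A)-\Phi(w)|.$$

A stopping rule reads in the natural order, so that $A=\{1,\dots,N\}$, and we then write $S_N$, $s_N$, $\Delta(N)$. We write $I(\cdot)$ for an indicator, $\varphi=\Phi'$, and $\operatorname{ash}$ for the inverse hyperbolic sine. The letter $c$ denotes positive constants that may change from line to line. For $p=\infty$ we read $1/p=0$ and $p/(p+1)=1$.

Section 2 states the general results, and Section 3 proves them. Section 4 treats the density estimator. The auxiliary lemmas are proved in Section 5.

## 2. The Order of Approximation for a Stable Plan

We fix positive constants $a_1,\dots,a_n$ and $\eta$ such that

**C1:** $s_A\ge1/a_j$ whenever $j\in A$;

**C2:** $a_j\beta_j^3\le\eta\sigma_j^2$ for all $j$.

Put $L=\sum_j a_j^3\beta_j^3$. Such constants exist for every plan with $s_A>0$. For a stopping rule $N\ge m$ with $s_m>0$, one may take $a_j=1/s_{j\vee m}$.

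Fix a label $i$. Let $A(x)$ be the set read when $X_i$ is replaced by the value $x$, the other observations being unchanged. Let $\mathcal F(x)$ be generated by the record of that run, $X_0$ included. Define

$$D_i(x,x')=s^2_{A(x')\setminus A(x)}\big/s^2_{A(x)}.$$

This is the relative amount of further sampling that is needed if $x$ is corrected to $x'$ after the experiment has ended. Let $r_i(x,x')$ be the least $r\ge0$ for which

$$E\{D_i(x,x')\mid\mathcal F(x)\}\le r^2,\qquad E\{D_i(x,x')^{3/2}\mid\mathcal F(x)\}\le r^2(r+\eta).\tag{2.1}$$

In particular $r_i^2\le E\{D_i^{3/2}\mid\mathcal F(x)\}^{2/3}$. For $1\le p\le\infty$ set

$$\delta_i(x,x')=\|r_i(x,x')^2\|_p+\|r_i(x',x)^2\|_p,\qquad \bar\delta_i(x)=E\,\delta_i(x,X_i),$$

$$\Gamma_p=\sum_i a_i\,E\{(|U_i|+\sigma_i)\,\bar\delta_i(X_i)\}.$$

Our main result is the following.

**Theorem 1.** *For every sampling plan satisfying C1 and C2, and every $p\in[1,\infty]$,*

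$$\Delta(A)\le c(p)\,(\eta+L+\Gamma_p)^{p/(p+1)}.\tag{2.2}$$

*More generally, suppose that $b:(0,\infty)\to\mathbf R$ satisfies $|\operatorname{ash}b(s)-\operatorname{ash}b(s')|\le\ell\,|\log(s/s')|$. Then*

$$|P(S_A\le s_A\,b(s_A))-E\Phi(b(s_A))|\le c(p,\ell)\,(\eta+L+\Gamma_p)^{p/(p+1)}.\tag{2.3}$$

The constants do not depend on $n$, and replacing a stopping rule $N$ by $N\wedge n$ does not increase $r_i$. Hence the theorem also holds for a.s. finite stopping rules on an infinite sequence.

In the two corollaries, $X_1,X_2,\dots$ are i.i.d., $U_j=u(X_j)$, $\sigma_j=1$ and $\beta_j=\beta$. For a function $\kappa\ge0$ we put $\bar\kappa=E\{(1+|U_1|)\kappa(X_1)\}$.

**Corollary 1.** *Let $N\ge m$ be a finite stopping rule, and let $\tau=(N(x')-N(x))_+$. Suppose that for all $i,x,x'$,*

$$\big\|E\{\tau^{3/2}\mid\mathcal F(x)\}^{2/3}\big\|_p\le\kappa(x)+\kappa(x').$$

*Then $\Delta(N)\le c(p)\{(\beta^3+\bar\kappa)/\sqrt m\}^{p/(p+1)}$.*

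**Corollary 2.** *Let $N=\min\{k\ge m:Z_k\ge0\}$, where $Z_k$ is any statistic of $X_0,\dots,X_k$. Suppose that for $k\ge m$ and every past, $Z_{k+1}-Z_k$ is at most $B$, has conditional mean at least 1, and has conditional variance at most $B^2$. Suppose also that altering one observation from $x$ to $x'$ changes each $Z_k$ by at most $\kappa(x)+\kappa(x')$. Then, with $c$ absolute,*

$$\Delta(N)\le c\,(\beta^3+B+\bar\kappa)/\sqrt m.$$

None of the exponents in Theorem 1 can be improved.

**Theorem 2.** *Let $X_j=U_j$ be standard normal, $p\in[1,\infty]$, $m\ge2$ and $m^{-1/2}\le\varepsilon\le1$. There is a stopping rule $m\le N\le 2m$ with $\eta+L+\Gamma_p\le c\varepsilon$ and $\Delta(N)\ge c'\varepsilon^{p/(p+1)}$. The constants $c,c'>0$ are absolute.*

The indices in [10, 16] need not be stopping rules. Under boundedness assumptions we can also allow this.

**Theorem 3.** *Let $\sigma_j=1$ and $|u_j|\le B$ for all $j$. Let $N$ be any measurable function of $X_1,\dots,X_n$ with values in $\{m,\dots,n\}$. If altering one argument never changes $N$ by more than the positive integer $M$, then*

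$$\Delta(N)\le c(B)\,M^2/\sqrt m.$$

We add some remarks before the proofs.

(i) No Hausdorff condition is involved. Let the $U_j$ be random signs and $N=[m(2+\sum_{j\le m}2^{-j}U_j)]$. Altering $U_i$ moves $N$ by at most $2^{1-i}m+1$, so (2.2) gives $\Delta(N)=O(m^{-1/2})$. Yet $T=\lim N/m$ determines every $U_j$. Its Hausdorff distance to $\sigma(U_1,\dots,U_k)$ is therefore $1/2$ for all $k$.

(ii) Adaptive allocation is included. Suppose that a plan takes at least $m$ observations from $q$ finite i.i.d. streams of unit variance, reading each stream in order. The proof of Corollary 1 applies with $\tau=|A(x')\setminus A(x)|$. The quantity $\beta^3+\bar\kappa$ is replaced by its sum over the streams.

(iii) In (2.1) one may condition on the pair $(A(x),S_{A(x)})$ alone. The proof is unchanged, because the conclusions of Lemma 3 pass to this smaller $\sigma$-field.

(iv) Stability is not claimed to be necessary. An erratic index confined to a very short window is better handled by (1.1). We do not know whether $M^2$ can be replaced by $M$ in Theorem 3.

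## 3. Proofs

**Proof of Theorem 1.** Since (2.2) is the case of constant $b$, we prove (2.3). Constants depend only on $p$ and $\ell$.

*Step 1: smoothing.* Let $Z$ be an independent standard normal variable, and put

$$Y=\operatorname{ash}(S_A/s_A)-\operatorname{ash}b(s_A),\qquad Y^*=\operatorname{ash}Z-\operatorname{ash}b(s_A),$$

$$2\theta=\sup_t|P(Y\le t)-P(Y^*\le t)|.$$

The left side of (2.3) is at most $2\theta\le1$. We may therefore assume $\theta\ge\eta$, and it suffices to show that

$$\theta\le c\,\theta^{-1/p}(L+\Gamma_p).\tag{3.1}$$

Since $(1+w^2)^{1/2}\varphi(w)\le1/2$, the variable $Y^*$ has a density bounded by $1/2$. Hence

$$P(|Y-t|\le v)\le v+4\theta\le5v\qquad(v\ge\theta,\ t\in\mathbf R).\tag{3.2}$$

Let $\xi$ be independent and uniform on $[0,\theta]$. From $t-\theta+\xi\le t\le t+\xi$ we also get

$$\theta\le\sup_t|P(Y\le t+\xi)-P(Y^*\le t+\xi)|.\tag{3.3}$$

Fix $t$. The function $F(w,v)=\Phi(w\wedge v)\{1-\Phi(w\vee v)\}/\varphi(w)$ solves Stein's equation

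$$F_w-wF=I(w\le v)-\Phi(v),$$

and satisfies $0<F\le1$ and $|F_w|\le1$ [8, Lemmas 2.2 and 2.3]. Define

$$g(z,s)=s^{-1}E\,F\big(z/s,\ \sinh(\operatorname{ash}b(s)+t+\xi)\big),\qquad \dot g=\partial g/\partial z,$$

$$y(z,s)=\operatorname{ash}(z/s)-\operatorname{ash}b(s)-t.$$

Then

$$P(Y\le t+\xi)-P(Y^*\le t+\xi)=E\{s_A^2\,\dot g(S_A,s_A)-S_A\,g(S_A,s_A)\}.\tag{3.4}$$

By Lemma 1, the Taylor remainders of $g$ are controlled by the functions

$$\Lambda_k(\zeta,y)=\zeta^k\Big\{1+\frac1{(\zeta+\theta+|y|)^{1/2}}+\frac{\zeta+\theta}{(\zeta+\theta+|y|)^2}\Big\},\qquad \zeta\ge0,\ k=1,2.\tag{3.5}$$

*Step 2: decomposition.* Fix $i$ with $\sigma_i>0$, and drop the subscript from $a,\sigma,\beta,\delta,\bar\delta$. The event $H=\{i\in A(x)\}$ does not depend on $x$, because the plan decides to read $X_i$ before seeing it. Put

$$z(x)=S_{A(x)\setminus\{i\}},\qquad s(x)=s_{A(x)},$$

$$\psi(x)=E\,I(H)g(z(x),s(x)),\qquad \phi(x,u)=E\,I(H)\dot g(z(x)+u,s(x)).$$

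The right side of (3.4) equals $\sum_i e_i$, where

$$e_i=E\Big\{\sigma^2\phi(X_i,U_i)-U_i^2\int_0^1\phi(X_i,vU_i)\,dv-U_i\psi(X_i)\Big\}.\tag{3.6}$$

Subtracting constants from $\phi$ and $\psi$ does not change $e_i$. We show that both functions are nearly constant.

*Step 3: comparison of two runs.* Fix $x$ and $x'$ with $|u_i(x')|\le4\sigma$. Write $(z,s)$ and $(z',s')$ for the pairs of Step 2 in the two runs. Write $(\hat z,\hat s)$ for the pair formed in the same way from $A(x)\cup A(x')$. Put

$$y=y(z,s),\qquad r=r_i(x,x'),\qquad \zeta=|\hat z-z|/s+D_i(x,x')^{1/2}.$$

Define $y',r',\zeta'$ by interchanging $x$ and $x'$. Lemma 3 and (2.1) give

$$E\{\hat z-z\mid\mathcal F(x)\}=0,\quad E\{\zeta^2\mid\mathcal F(x)\}\le cr^2,\quad E\{\zeta^3\mid\mathcal F(x)\}\le cr^2(r+\theta).\tag{3.7}$$

The same holds for the primed quantities given $\mathcal F(x')$. By (5.1), $|y-y'|\le c(\zeta+\zeta')$.

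Let $Y'$ be the value of $Y-t$ in the run with $x'$. Condition C2 implies $a\sigma\le\eta$, so on $H$ we have $|Y'-y'|\le a|u_i(x')|\le4\theta$. By Lemma 2(i), it follows that $\Lambda_k(v,y')\le c\Lambda_k(v,Y')$ on $H$ for all $v\ge0$.

We claim that

$$E\,I(H)\{\Lambda_k(\zeta,y)+\Lambda_k(\zeta',y')\}\le cQ_k,\quad\text{where } Q_k=E\{\Lambda_k(r,Y')+\Lambda_k(r',Y')\}.\tag{3.8}$$

For the second term, apply Lemma 2(ii) conditionally on $\mathcal F(x')$. In the same way the first term is at most $cE\,I(H)\Lambda_k(r,y)$.

By (3.7), the event $\{\zeta\le c_1r\}$ has conditional probability at least $1/2$ given $\mathcal F(x)$, for a suitable $c_1$. Since $H$, $r$ and $y$ are $\mathcal F(x)$-measurable,

$$E\,I(H)\Lambda_k(r,y)\le2E\,I(H,\ \zeta\le c_1r)\Lambda_k(r,y).$$

On this event $|y-y'|\le c(r+\zeta')$. Lemma 2(i) then gives $\Lambda_k(r,y)\le c\{\Lambda_k(r,y')+\Lambda_k(\zeta',y')\}$. Both terms contribute at most $cQ_k$, and (3.8) follows.

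Now compare each run with $(\hat z,\hat s)$ by means of (5.2). The linear terms have mean zero by (3.7), and $1/s$ and $1/s'$ are at most $a$ on $H$. Thus

$$|\psi(x)-\psi(x')|\le c\,aQ_2.\tag{3.9}$$

Three applications of (5.3) give, on $H$,

$$|\dot g(z+u,s)-\dot g(z',s')|\le ca^2\{\Lambda_1(a|u|,y)+\Lambda_1(\zeta,y)+\Lambda_1(\zeta',y')\}.$$

By Lemma 2(i), the bound remains true with $y'$ in place of $y$ in the first term. Therefore

$$|\phi(x,u)-\phi(x',0)|\le ca^2\{Q_1+E\Lambda_1(a|u|,Y')\}.\tag{3.10}$$

*Step 4: averaging over $x'$.* Let

$$G(x)=\{x':|u_i(x')|\le4\sigma,\ \delta(x,x')\le8\bar\delta(x)\}.$$

By Markov's inequality, $P(X_i\in G(x))>3/4$. Integrate (3.9) and (3.10) over $G(x)$ with respect to the law of $X_i$.

When $x'=X_i$, the variable $Y'$ is $Y-t$, so (3.2) is available. Moreover, $r^2$ and $r'^2$, multiplied by $I(X_i\in G(x))$, have $L_p$ norms at most $8\bar\delta(x)$. By Lemma 2(iii), the integral of $Q_k$ is at most $c\theta^{-1/p}\bar\delta(x)^{k/2}$, and that of $E\Lambda_1(a|u|,Y')$ is at most $c\theta^{-1/p}a|u|$.

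Let $\psi_0$ be a median of $\psi(X_i)$. For any real $v$, the set of $x'$ with $|v-\psi_0|\le|v-\psi(x')|$ has probability at least $1/2$. It therefore meets $G(x)$ in a set of probability at least $1/4$. The same applies to a median $\phi_0$ of $\phi(X_i,0)$. Consequently

$$|\psi(x)-\psi_0|\le c\theta^{-1/p}a\,\bar\delta(x),\qquad|\phi(x,u)-\phi_0|\le c\theta^{-1/p}a^2\{a|u|+\bar\delta(x)^{1/2}\}.$$

Insert these bounds in (3.6), and use $2a^2v^2\bar\delta^{1/2}\le a^3v^3+av\bar\delta$ with $v=|U_i|$ and $v=\sigma$. This yields

$$|e_i|\le c\theta^{-1/p}\big[a^3\beta^3+aE\{(|U_i|+\sigma)\bar\delta(X_i)\}\big].$$

Summation over $i$ and (3.3) give (3.1). ∎

**Proof of the corollaries.** Take $a_j=(j\vee m)^{-1/2}$, so that $\sum a_j^3\le3m^{-1/2}$. Since $\tau=0$ unless $N(x)\ge i$, we have $D_i\le a_i^2\tau$.

In Corollary 1 take $\eta=\beta^3/\sqrt m$. Then $\delta_i(x,x')\le2a_i^2\{\kappa(x)+\kappa(x')\}$, so $\Gamma_p\le c\bar\kappa/\sqrt m$.

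In Corollary 2, $N$ is finite by the strong law for martingales. Take $\eta=(\beta^3+B)/\sqrt m$. Lemma 4 shows that for the rule $N\wedge n$, (2.1) holds with $r^2=a_i^2\{B+\kappa(x)+\kappa(x')\}$. Thus $\Gamma_\infty\le c(B+\bar\kappa)/\sqrt m$. Now let $n\to\infty$. ∎

**Proof of Theorem 2.** Put $\gamma=\varepsilon^{p/(p+1)}$ and $l=\gamma\sqrt m\ge1$, and let

$$N=m+\lceil l\,(l-|S_m|)_+\rceil.$$

Only the labels $i\le m$ affect $N$. For these, $\tau$ is $\mathcal F(x)$-measurable and at most $l(1+|x-x'|)$. It vanishes unless $|S_m|<l$ in one of the two runs, an event of probability at most $c\gamma$. So the hypothesis of Corollary 1 holds with $\kappa(x)=cl\gamma^{1/p}(1+|x|)$. As in its proof, $\eta+L+\Gamma_p\le c\varepsilon$.

The event $\{|S_N|<\gamma\sqrt N\}$ is contained in $\{|S_m|<l\}$, which has probability $2\Phi(\gamma)-1$. With probability at least $c\gamma$ we have $|S_m|\le l/2$, and then $N-m\ge l^2/2$. In that case $|S_N-S_m|\ge2l$ with conditional probability bounded away from zero, and this implies $|S_N|\ge3l/2>\gamma\sqrt N$. Hence

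$$P(|S_N|<\gamma\sqrt N)\le2\Phi(\gamma)-1-c\gamma.\qquad∎$$

**Proof of Theorem 3.** We may assume $M\le m$. Constants now depend on $B$. Let $\pi_j$ be $I(N\ge j)$ with the $j$th coordinate integrated out. Then $\pi_j=1$ for $j\le N-M$, and $\pi_j=0$ for $j>N+M$. With $V=\sum_j\pi_jU_j$, it follows that

$$|V-S_N|\le cM,\qquad \Big|\sum_j\pi_j-N\Big|\le2M.$$

It therefore suffices to treat $V/\sqrt N$.

Repeat Step 1 with $b=0$ and with $(V,s)=(V,\sqrt N)$ in place of $(S_A,s_A)$. We need only $\theta>0$. Since $|\dot g|\le1/m$, the right side of (3.4) equals $\sum_i e_i+O(M/m)$, where now

$$e_i=E\,\pi_i\{\dot g(V,s)-U_ig(V,s)\}.$$

Fix $i$, and put $a=(i\vee m)^{-1/2}$. If $\pi_i>0$, then $N\ge(i\vee m)/4$, even after two coordinates have been altered. Each alteration changes $V$ and $N$ by at most $cM$. So Lemma 1 applies with $\zeta=caM$, the point with the smaller $N$ being the base point. By (5.1), (5.3) and Lemma 2(i), the same bounds hold at either base point, and with $Y-t$ as the second argument of $\Lambda_k$. By Lemma 2(iii), $E\Lambda_k(\zeta,Y-t)\le c(aM)^k$.

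Let primes indicate that $X_i$ has been replaced by an independent copy. Then $\pi_i'=\pi_i$, $E\pi_iU_ig(V',s')=0$, and

$$V-V'=\pi_i(U_i-U_i')+\sum_{j\ne i}(\pi_j-\pi_j')U_j.$$

Expanding $g$ about $(V',s')$, we obtain

$$e_i=E\,\pi_i(1-\pi_i)\dot g(V',s')-\sum_{j\ne i}E\,U_iU_j(\pi_j-\pi_j')\,\pi_i\dot g(V',s')+O(a^3M^2).$$

The first term is at most $P(|N-i|\le M)/m$ in absolute value.

In the $j$th term of the sum, $U_i(\pi_j-\pi_j')$ does not involve $X_j$. We may thus subtract from $\pi_i\dot g(V',s')$ its value with $X_j$ resampled. The difference is bounded, uniformly in $j$, by

$$m^{-1}I(|N-i|\le2M)+ca^2\Lambda_1(\zeta,Y-t).$$

Since $\sum_j|\pi_j-\pi_j'|\le4M$, we get

$$|e_i|\le cMm^{-1}P(|N-i|\le2M)+ca^3M^2.$$

Summation over $i$ and (3.3) give $\theta\le cM^2/\sqrt m$. ∎

## 4. The Exact Order of Convergence for the Sequential Density Estimator

We now apply Theorem 1 to (1.2), with $X_1,X_2,\dots$ i.i.d. with density $f$. The conditions on the kernel, the bandwidths and the density are:

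**K:** $K$ is bounded and nonnegative, $\int K=1$, $\int uK(u)\,du=0$ and $\int u^2K(u)\,du<\infty$;

**H:** $h_j=j^{-\lambda}$ with $1/3\le\lambda<1$;

**F:** $f$ and $f''$ are bounded, and $f(t)>0$.

Fix $z>0$, and put $\alpha=1-\lambda$ and $k_0=(1+\lambda)^{-1}\int K^2$. To obtain an interval $f_N(t)\pm d$ of nominal level $2\Phi(z)-1$, we use a rule of the type studied in [6, 13]:

$$N=\min\{k\ge1:\ d^2k^{\alpha}\ge z^2k_0\,(f_k(t)+1/k)\}.$$

The ideal sample size $\nu$ is defined by $d^2\nu^\alpha=z^2k_0f(t)$. Let

$$\Delta_d=\sup_w\big|P\big(z\{f_N(t)-f(t)\}/d\le w\big)-\Phi(w)\big|.$$

**Theorem 4.** *If K, H and F hold, then $\Delta_d=O(d)=O(\nu^{-(1-\lambda)/2})$ as $d\to0$. In particular, the coverage error is $O(d)$. If $\lambda>1/3$, then also $\liminf_{d\to0}\Delta_d/d>0$.*

**Comment.** For $\lambda=1/3$ the bound is $O(\nu^{-1/3})$. The proof shows that $(N/\nu-1)/d$ has a nondegenerate normal limit. Thus (1.1) cannot give more than $d^{1/2}$ for this rule, which is of order $\nu^{-1/6}$ when $\lambda=1/3$.

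**Proof.** Constants may depend on $f,K,t,\lambda,z$, and $d$ is small. Write $f$ for $f(t)$, and put

$$V_j=h_j^{-1}K((t-X_j)/h_j),\qquad U_j=V_j-EV_j,\qquad \mu_k=\sum_{j\le k}(EV_j-f).$$

Taylor's formula gives $EV_j=f+O(h_j^2)$ and $EV_j^2=j^\lambda f\int K^2+O(1)$. Hence

$$|U_j|\le cj^\lambda,\qquad \mu_k=O(k^{1/3}),\qquad s_k^2=k_0fk^{1+\lambda}\{1+O(k^{-\lambda})\}.\tag{4.1}$$

Let $s_*=\nu d/z$, so that $s_*^2=k_0f\nu^{1+\lambda}$ and $\nu^\lambda/s_*\asymp d$. Both $\nu^{1/3}/s_*$ and $\nu^{-\lambda}$ are $O(d)$, and both are $o(d)$ if $\lambda>1/3$.

*Truncation.* The rule stops at the first $k$ for which

$$Z_k=G(k)-S_k-\mu_k-1\ge0,\qquad\text{where } G(k)=fk\{(k/\nu)^\alpha-1\}.$$

Choose $\gamma<1$ with $(1+\alpha)\gamma^\alpha>1$, and put $m=\lceil\gamma\nu\rceil$ and $n=\lceil2\nu\rceil$. On $[m,n]$ the derivative $G'$ lies between two positive constants. Let

$$N^*=\min\{k\ge m:Z_k\ge0\}\wedge n.$$

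If $N>n$, then $S_n\ge c\nu$. This has probability $O(d^2)$ by Chebyshev's inequality.

If $N=k<m$, then $k\ge c\nu^{\alpha/(1+\alpha)}$ and $\sum_{j\le k}V_j\le\gamma^\alpha fk$, so $S_k\le-ck$. As $V_j\ge0$, the inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$ gives

$$P(S_k\le-ck)\le\exp\Big\{-c^2k^2\Big/\Big(2\sum_{j\le k}EV_j^2\Big)\Big\}\le\exp(-c'k^\alpha).$$

Summing over $k$, we find $P(N\ne N^*)=O(d^2)$. We may therefore work with $N^*$.

*Stability.* For $m\le k<n$,

$$Z_{k+1}-Z_k=G(k+1)-G(k)+f-V_{k+1}.$$

These increments are independent and bounded above. Their means are at least some $c_0>0$, and their variances are at most $c\nu^\lambda$. Thus Lemma 4 applies to $Z_k/c_0$, with $J=c\nu^\lambda$ and $h=c\{1+V_i(x)+V_i(x')\}$.

Take $a_j=1/s_m$ and $\eta=cd$ with $c$ large. Then C1 and C2 hold, and $L=O(d)$. Since $D_i\le c\tau/\nu$ and $(J/\nu)^{1/2}=O(d)$, the inequalities (2.1) hold with $r^2=ch/\nu$. Therefore

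$$\Gamma_\infty\le\frac c{\nu s_m}\sum_{i\le n}E\{(|U_i|+\sigma_i)(1+V_i)\}\le c\nu^\lambda/s_m=O(d).$$

*Upper bound.* Put

$$\Xi=z\{f_{N^*}(t)-f\}/d,\qquad\varrho=N^*/\nu-1,\qquad W=1+\max_{k\le n}|S_k|/s_*.$$

By Doob's inequality and (4.1), $EW^4\le c$. If $N^*<\nu$ then $Z_{N^*}\ge0$, and if $N^*>\nu+1$ then $Z_{N^*-1}<0$. Since $G(\nu)=0$, this gives the first of the relations

$$|\varrho|\le cdW,\qquad(1+\varrho)\,\Xi=(S_{N^*}+\mu_{N^*})/s_*.\tag{4.2}$$

The second follows from the definitions. With $\ell=\alpha/(1+\lambda)$, (4.1) and (4.2) yield

$$\Xi=\{1+O(d)\}\,\Xi_1+O(d),\qquad \Xi_1=(S_{N^*}/s_{N^*})(s_*/s_{N^*})^\ell,$$

where the $O(d)$ terms have nonrandom bounds.

For every $w$, the function $b(s)=w(s/s_*)^\ell$ is admissible in (2.3). Hence, uniformly in $w$,

$$P(\Xi_1\le w)=E\Phi\big(w(s_{N^*}/s_*)^\ell\big)+O(d).$$

Finally, $|\Phi(wv)-\Phi(w)|\le|\log v|$ for $v>0$, and $E|\log(s_{N^*}/s_*)|=O(d)$. Thus $\Delta_d=O(d)$.

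*Lower bound.* If $m<N^*<n$, then $0\le Z_{N^*}\le c$. Dividing by $N^*$ gives $f\{(1+\varrho)^\alpha-1\}=d\,\Xi/z+O(1/\nu)$. Hence

$$\varrho=d_1\Xi+O(d^2W^2),\qquad d_1=d/(\alpha zf).\tag{4.3}$$

If $N^*\in\{m,n\}$, then $dW\ge c$ by (4.2), and (4.3) holds trivially.

Now let $\lambda>1/3$ and $|u|\le1$. By (4.1) and (4.2),

$$\sum_{j\le N^*}\log Ee^{\mathrm iuU_j/s_*}=-\tfrac12u^2\{1+(1+\lambda)\varrho\}-\mathrm id_0u^3+O(d^2W^2)+o(d),$$

where $d_0=\sum_{j\le\nu}EU_j^3/(6s_*^3)=O(d)$. Stop the martingale $e^{\mathrm iuS_k/s_*}/\prod_{j\le k}Ee^{\mathrm iuU_j/s_*}$ at the bounded time $N^*$. Using (4.2) and (4.3), we obtain

$$e^{-u^2/2}=E\,e^{\mathrm iu\Xi}\big\{1+\mathrm iud_1\Xi^2+\tfrac12(1+\lambda)u^2d_1\Xi+\mathrm id_0u^3\big\}+o(d).$$

The variable $\Xi$ is asymptotically standard normal and has bounded fourth moment. So it may be replaced by a normal variable in the terms of order $d$. Uniformly in $|u|\le1$, and for some real $d_2=O(d)$, this gives

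$$Ee^{\mathrm iu\Xi}=e^{-u^2/2}(1-\mathrm id_1u-\mathrm id_2u^3)+o(d).$$

Choose a smooth $\chi$ supported in $[-1,1]$ with $\int\chi(u)ue^{-u^2/2}du=1$ and $\int\chi(u)u^3e^{-u^2/2}du=0$. Put $\hat\chi(w)=\int\chi(u)e^{\mathrm iuw}du$. Then

$$\Big|E\hat\chi(\Xi)-\int\hat\chi\,d\Phi\Big|=d_1+o(d).$$

Since $\hat\chi'$ is integrable, integration by parts gives $\Delta_d\ge cd$. ∎

## 5. Auxiliary Results

In Lemmas 1 and 2 the notation is that of Step 1 in Section 3, with $0<\theta\le1$.

**Lemma 1.** *Let $\hat s\ge s>0$, $\zeta\ge|\hat z-z|/s+(\hat s^2/s^2-1)^{1/2}$ and $y=y(z,s)$. Then*

$$|y(\hat z,\hat s)-y|\le(1+\ell)\zeta,\tag{5.1}$$

$$|g(\hat z,\hat s)-g(z,s)-(\hat z-z)\dot g(z,s)|\le cs^{-1}\Lambda_2(\zeta,y),\tag{5.2}$$

$$|\dot g(\hat z,\hat s)-\dot g(z,s)|\le cs^{-2}\Lambda_1(\zeta,y).\tag{5.3}$$

**Proof.** Write $\langle w\rangle=(1+w^2)^{1/2}$ and $e=\operatorname{ash}w-\operatorname{ash}v$. We first show that for $w\ne v$,

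$$|F_{ww}|+\langle w\rangle|F_w|+\langle v\rangle|F_v|\le c(1+|e|^{-1/2}),\tag{5.4}$$

$$\langle w\rangle|F_{ww}|+\langle v\rangle|F_{wv}|\le c(1+|e|^{-1}).\tag{5.5}$$

As $F(w,v)=F(-w,-v)$, we may take $w<v$. Then $F=\{1-\Phi(v)\}\Psi(w)$, where $\Psi(w)=\int_0^\infty\exp(wu-u^2/2)\,du$.

For $w\le1$ we have $\Psi^{(k)}(w)\le c\langle w\rangle^{-k-1}$ for $k\le2$, so both left sides are bounded.

For $1<w<v$ we have $\Psi^{(k)}(w)\le cw^k\exp(w^2/2)$ and $1-\Phi(v)\le\varphi(v)/v$. The left sides are then at most $cv^k\exp\{-(v^2-w^2)/2\}$, with $k=1$ and $k=2$ respectively. Since $|e|\le\log(v/w)$, we have $v^2-w^2\ge v^2(|e|\wedge1)/2$. Maximizing over $v$ proves (5.4) and (5.5).

Now fix $\xi$. Put $w=z/s$, $R=(\hat z-z)/s$ and $q=s/\hat s$. Let $v$ and $\hat v$ be the second arguments of $F$ in the definitions of $g(z,s)$ and $g(\hat z,\hat s)$. Join the points

$$(w,v),\qquad(w+R,v),\qquad(q(w+R),v),\qquad(q(w+R),\hat v)$$

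by segments. On each segment $e$ is monotone, and it changes by at most $|R|$, $\log(1/q)$ and $\ell\log(1/q)$ respectively. We have $\log(1/q)\le(\hat s^2/s^2-1)^{1/2}$, which proves (5.1). Also, $\log(1/q)$, $1-q$ and $1-q^2$ are all at most $\zeta\wedge\zeta^2$.

The initial value of $e$ is $e_0=y-\xi$. With $\hat w=q(w+R)$, put

$$E_2=|qF(\hat w,\hat v)-F(w,v)-RF_w(w,v)|,\qquad E_1=|q^2F_w(\hat w,\hat v)-F_w(w,v)|.$$

Suppose first that $|e_0|>2(1+\ell)\zeta$. Then $|e|\ge|e_0|/2$ along the path. Integrating (5.4) gives $E_2\le c\zeta^2(1+|e_0|^{-1/2})$. For $E_1$, use (5.4) on the first segment and (5.5) on the other two. Since $\zeta\wedge\zeta^2\le\zeta^{3/2}\le\zeta|e_0|^{1/2}$, we get $E_1\le c\zeta(1+|e_0|^{-1/2})$.

Suppose next that $|e_0|\le2(1+\ell)\zeta$. Then $E_1\le2$. The first segment contributes at most $2|R|$ to $E_2$. On the other two, we integrate (5.4) over intervals of $e$ of length at most $c(\zeta\wedge\zeta^2)$. Since $F$ is continuous, this gives $E_2\le c\zeta$.

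In both cases,

$$E_k\le c\zeta^k\{1+(\zeta+|y-\xi|)^{-1/2}\}+c\zeta^{k-1}I\big(|y-\xi|\le2(1+\ell)\zeta\big).$$

Average over $\xi$. The mean of $(\zeta+|y-\xi|)^{-1/2}$ is at most $c(\zeta+\theta+|y|)^{-1/2}$. The indicator has mean at most $c\zeta/(\zeta+\theta)$, and it vanishes unless $|y|\le c(\zeta+\theta)$. This proves (5.2) and (5.3). ∎

**Lemma 2.** *Let $k\in\{1,2\}$.*

(i) *If $v,\zeta,\zeta'\ge0$ and $|y-y'|\le c_0(v+\zeta+\zeta'+\theta)$, then*

$$\Lambda_k(v,y)\le c(c_0)\{\Lambda_k(v,y')+\Lambda_k(\zeta,y)+\Lambda_k(\zeta',y')\}.$$

(ii) *Let $r\ge0$ and $y$ be constants. If a random variable $\zeta\ge0$ satisfies $E\zeta^2\le c_0r^2$ and $E\zeta^3\le c_0r^2(r+\theta)$, then $E\Lambda_k(\zeta,y)\le c(c_0)\Lambda_k(r,y)$.*

(iii) *If $P(|Y|\le v)\le5v$ for all $v\ge\theta$, then every random variable $r\ge0$ satisfies*

$$E\Lambda_k(r,Y)\le c(p)\,\theta^{-1/p}\|r^k\|_p.$$

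**Proof.** Each of the three terms of $\Lambda_k(\zeta,y)$ is nondecreasing in $\zeta$.

(i) Let $u=\max(v,\zeta,\zeta')$. The numbers $u+\theta+|y|$ and $u+\theta+|y'|$ are comparable. Hence $\Lambda_k(v,y)\le\Lambda_k(u,y)\le c\Lambda_k(u,y')$. Use the middle expression if $u=\zeta$, and the last one otherwise.

(ii) For $\zeta\le r$, use monotonicity. For $\zeta>r$, the expression in braces in (3.5) is at most $(\zeta+\theta)/(r+\theta)$ times its value at $r$. It remains to note that $E\zeta^k(\zeta+\theta)\le cr^k(r+\theta)$.

(iii) For $p=\infty$ we may take $r$ constant, by monotonicity. Put $\rho=r+\theta$. Summing over dyadic ranges of $|Y|$ shows that $E(\theta+|Y|)^{-1/2}$ and $E\rho(\rho+|Y|)^{-2}$ are bounded by an absolute constant.

For $p<\infty$, use $\Lambda_k(r,Y)\le2r^k\{1+(\theta+|Y|)^{-1}\}$ and Hölder's inequality. The conjugate exponent $p'$ exceeds 1, so the same summation gives $\|(\theta+|Y|)^{-1}\|_{p'}\le c\theta^{-1/p}$. This is immediate when $p'=\infty$. ∎

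**Lemma 3.** *Assume C1, C2 and $\eta\le1$. Put $D=D_i(x,x')$ and $R=S_{A(x')\setminus A(x)}/s_{A(x)}$. Then, conditionally on $\mathcal F(x)$,*

$$ER=0,\qquad ER^2=ED,\qquad E|R|^3\le cE(D^{3/2}+\eta D).$$

**Proof.** Carry out the run with $x$. Then carry out the run with $x'$, reading only those observations that have not yet been seen. The label $i$ is not among them. Each new label is determined by the past, and given the past the new observation has its original law.

The new summands are therefore martingale differences $m_k$, whose conditional variances add up to $\Sigma^2=s^2_{A(x')\setminus A(x)}$. This gives the two identities.

Rosenthal's inequality [11, Theorem 2.12] states that

$$E\Big|\sum m_k\Big|^3\le c\Big(E\Sigma^3+\sum E|m_k|^3\Big).$$

For $j\in A(x')$, conditions C1 and C2 give $\beta_j^3\le\eta\sigma_j^2s_{A(x')}\le\eta\sigma_j^2s_{A(x)}(1+D)^{1/2}$. Hence $E|R|^3\le cE\{D^{3/2}+\eta D(1+D)^{1/2}\}$, and the result follows. ∎

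**Lemma 4.** *Let $N=\min\{k\ge m:Z_k\ge0\}\wedge n$, where $Z_k$ is a statistic of $X_0,\dots,X_k$. Suppose that for $m\le k<n$ and every past, $Z_{k+1}-Z_k$ is at most $B$, has conditional mean at least 1, and has conditional variance at most $J$. Suppose that altering $X_i$ from $x$ to $x'$ changes each $Z_k$ by at most $h-B$. Then $\tau=(N(x')-N(x))_+$ satisfies*

$$E\{\tau\mid\mathcal F(x)\}\le h,\qquad E\{\tau^{3/2}\mid\mathcal F(x)\}\le h\,(h^{1/2}+J^{1/2}).$$

**Proof.** Condition on $\mathcal F(x)$. The event $\{\tau>0\}$ belongs to this $\sigma$-field, and on it $i\le N(x)<n$.

In the run with $x'$, the statistic $Z$ is at least $B-h$ at time $N(x)$, and at most $B$ at time $N(x')$. Let $\Sigma$ be the martingale part of its increment between these times. The predictable part is at least $\tau$, so $0\le\tau\le h-\Sigma$.

Optional stopping gives $E\Sigma=0$ and $E\Sigma^2\le JE\tau$. Thus $E\tau\le h$ and $E\tau^2\le h^2+Jh$. The Cauchy–Schwarz inequality completes the proof. ∎
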